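# The Power Envelope of Finite-Order ICM-based $\chi^2$ Specification Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Tsyawo pivotalize the Integrated Conditional Moment (ICM) test by pairing it with one conditional moment statistic, the assistant. Their test has trivial root-$n$ power against alternatives hidden from the assistant. This paper determines how much of that power can be recovered. We work in the Gaussian limit problem and consider tests that have exact size for every covariance spectrum and use only the assistant, the first $m$ quadratic forms generated by the covariance operator, and the traces of its first $M$ powers. For $(m,M)=(2,1)$ we characterize all such tests and find one that is uniformly most powerful against hidden alternatives. It gives a closed-form $\chi^2_1$ statistic that needs no resampling, sample splitting or tuning, and whose local power exceeds its size in every direction. For general $(m,M)$, the smallest worst-case type II error over hidden alternatives with $n\cdot\mathrm{ICM}\ge x$ is of exact order $x^{-(m-1)M}$. Without an assistant, no non-randomized test in the class has exact size.

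*Keywords:* specification test, pivotal, similar test, power envelope, Stein identity

*JEL classification:* C12, C21, C52

## 1 Introduction

ICM tests detect departures from a conditional moment restriction at the parametric rate in every direction (Bierens, 1982; Bierens and Ploberger, 1997). The obstacle to using them is their null distribution, a weighted sum of $\chi^2$ variables with infinitely many design-dependent weights.

Most remedies belong to one of three groups. The first reproduces the whole null law, by the bootstrap, by estimated eigenvalues, or by design-specific critical values (Gretton et al., 2009; Escanciano, 2026; Antoine and Lavergne, 2026). The second uses a few summaries of the weights. It yields conservative bounds (Bierens and Ploberger, 1997; Székely and Bakirov, 2003) or approximations (Satterthwaite, 1946). The third obtains a pivot by splitting or ordering the sample, so that the outcome depends on how observations are labelled (Shekhar et al., 2022; Li and Song, 2025; Chatterjee and Ramdas, 2025).

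Jiang and Tsyawo (2022), henceforth JT, take another route. They combine the ICM metric with a conditional moment (CM) statistic built from an assistant function $h(Z)$. The resulting Wald statistic is symmetric in the observations, requires only a few kernel sums, and is asymptotically $\chi^2_1$. However, it needs a regularized inverse, and its root-$n$ power is trivial on a whole hyperplane of alternatives. On that hyperplane JT obtain power at the rate $n^{-1/4}$. They ask whether other formulations have better properties.

This paper answers the question for a class of tests that contains the local limit of theirs. A test has *order $(m,M)$* if it is a function of the CM statistic, $m$ quadratic forms and $M$ traces, defined in Section 2.2. Order $(2,1)$ adds to the CM statistic only the ICM statistic, its delta-method variance estimate and its null mean. We require exact size for every spectrum in the Gaussian limit problem and prove three results.

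First, order $(2,1)$ has an attainable power envelope. We characterize all exact tests and show that one of them is uniformly most powerful on the hyperplane missed by JT (Theorem 3.2). Under standard moment and non-degeneracy conditions, its feasible version is a closed-form, tuning-free $\chi^2_1$ test with non-trivial root-$n$ power in every direction (Theorem 3.1).

Second, no finite order matches the bootstrap. The best worst-case type II error on that hyperplane, over alternatives with $n\cdot\mathrm{ICM}\ge x$, is of exact order $x^{-(m-1)M}$ (Theorem 3.3). The error of the bootstrap-based test is exponentially small in $x$.

Third, a device such as JT's assistant is necessary. Without it, no non-randomized test of finite order is exact (Theorem 3.4).

The lower bounds do not cover conservative tests, tests that use the whole spectrum, or tests that split the sample. Nor do we claim to improve on JT in the direction that their assistant targets.

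Several ingredients have precedents. Wijsman (1958) generated similar tests in exponential families with differential operators, and showed in one problem that all similar tests arise in this way. Linnik (1964) proved the non-existence of exact tests of a prescribed form in the Behrens–Fisher problem. Our integration-by-parts identity and the Stein equation of the Gamma law are known (Luk, 1994; Nourdin and Peccati, 2009). They have been used to *bound* the error of $\chi^2$ approximations, recently by Bailly et al. (2026). Here the error term is built into the test, and the resulting test is shown to be optimal. Bei and Navjeevan (2026) give different impossibility results under first-order degeneracy, for smooth functions of a finite-dimensional parameter.

Section 2 sets up the limit problem. Section 3 presents the test and the bounds, Section 4 gives an illustration, and Section 5 concludes. The longer proofs are in the supplementary material.

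**Notation.** $\mathbb E_n$ is the sample mean, a tilde denotes centering at the population mean, and $\|\cdot\|$ is a Euclidean or Hilbert norm. The level $\alpha$ lies in $(0,1)$. A *spectrum* is an infinite summable sequence of positive numbers.

## 2 The Framework

### 2.1 ICM metrics and the limit problem

Let $U$ be a model error with mean zero, and consider $\mathbb H_o:\mathbb E[U\mid Z]=0$ a.s. Write the ICM kernel as $K(z,z')=\langle k_z,k_{z'}\rangle$ in a separable real Hilbert space. For the negative Euclidean kernel, use the equivalent kernel $\|z\|+\|z'\|-\|z-z'\|$. Then $\mathrm{ICM}(U\mid Z)=\|\mathbb E[Uk_Z]\|^2$, which vanishes exactly under $\mathbb H_o$.

With residuals $\widehat U_i$, the ICM statistic is $\|R_n\|^2$, where $R_n=n^{-1/2}\sum_i\widehat U_ik_{Z_i}$. Under Pitman alternatives $\mathbb E[U\mid Z]=n^{-1/2}a(Z)$ and the conditions of Section 3.1,
$$R_n\overset d\to R\sim\mathcal N(\mu,\Sigma),\qquad \mu=\mathbb E[a(Z)k_Z],\qquad\|\mu\|^2=n\,\mathrm{ICM}(U\mid Z).$$

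The assistant enters through $\eta=\mathbb E[\widetilde h(Z)k_Z]$. Put $\sigma^2=\langle\eta,\Sigma\eta\rangle$, and define
$$L=\langle\eta,R\rangle/\sigma,\qquad b=\Sigma\eta/\sigma,\qquad W=R-Lb,\qquad\Lambda=\Sigma-b\otimes b.\tag{1}$$
Then $L\sim\mathcal N(\ell,1)$ and $W\sim\mathcal N(\nu,\Lambda)$ are independent, and $\mu=\ell b+\nu$. Let $p_L$ be the two-sided normal $p$-value of $L$.

Under Pitman alternatives JT's statistic converges in law to $L^2$ (their Theorem 3.2(ii)). We call an alternative *hidden* if $\ell=0$, in which case $\nu=\mu$. The JT test has limiting power $\alpha$ against every hidden alternative, however large $\|\mu\|$ is.

### 2.2 Tests of finite order

For $m,M\ge1$, let $Q=(Q_1,\dots,Q_m)$ and $t=(t_1,\dots,t_M)$, where
$$Q_j=\langle W,\Lambda^{j-1}W\rangle,\qquad t_j=\operatorname{tr}\Lambda^j.$$
Thus $Q_1$ is the ICM statistic with $L$ partialled out, $4Q_2$ is its delta-method variance estimate, and $t_1$ is its null mean. Knowing $t$ amounts to knowing its first $M$ null cumulants.

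A *test of order $(m,M)$* is a rejection probability $\varphi(L,Q;t)\in[0,1]$ that is Borel in $(L,Q)$. It is *similar* if $\mathbb E\varphi=\alpha$ whenever $\mu=0$ and the non-zero eigenvalues of $\Lambda$ form a spectrum. For fixed $t$, its size and its power against hidden alternatives depend only on
$$\phi(y)=\mathbb E\,\varphi(L,y;t),\qquad L\sim\mathcal N(0,1).$$
Conversely, every Borel $\phi$ with values in $[0,1]$ arises from the non-randomized test $\mathbf 1\{p_L\le\phi(Q)\}$.

Similarity over all spectra is forced even when the kernel and the assistant are fixed.

**Lemma 2.1.** *Consider the mean independence problem with the Gaussian kernel and JT's default assistant $h(z)=\exp(z^\top\mathbf 1/\sqrt{\dim z})$. Let $\varphi$ be Borel and, for each $t$, continuous at $(L,Q,t)$ for almost every $(L,Q)$. If the plug-in version of $\varphi$ has asymptotic rejection probability $\alpha$ under every null law satisfying Assumptions 3.1–3.3, then $\varphi$ is similar.*

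### 2.3 A distribution-free identity

Let $W_k$ and $\nu_k$ be coordinates in an orthonormal eigenbasis of $\Lambda$, with eigenvalues $\lambda_k\ge0$.

**Lemma 2.2.** *Let $\Lambda$ have rank at least two, and let $f$ be locally Lipschitz on $(0,\infty)$ with $|f'(q)|\le C/q$. Then*
$$\mathbb E\big[(Q_1-t_1)f(Q_1)-2Q_2f'(Q_1)\big]=\mathbb E[\omega f(Q_1)],\tag{2}$$
*where $\omega=\mathbb E[\langle\nu,W\rangle\mid |W_1|,|W_2|,\dots]$. If $\nu=0$ then $\omega=0$. Otherwise $\omega>0$ a.s.*

*Proof.* Gaussian integration by parts gives
$$\mathbb E[(W_k-\nu_k)W_kf(Q_1)]=\lambda_k\,\mathbb E[f(Q_1)+2W_k^2f'(Q_1)].$$
Since $|f(q)|\le C'(1+|\log q|)$, we may sum over $k$, which gives (2). Given the absolute values, $\nu_kW_k$ has mean $\nu_k|W_k|\tanh(\nu_k|W_k|/\lambda_k)$ if $\lambda_k>0$, and $\nu_k^2$ if $\lambda_k=0$. This is a.s. positive when $\nu_k\ne0$. ∎

Adding $\alpha$ to the integrand on the left of (2) therefore gives a similar test, provided that the sum stays in $[0,1]$. We now choose an $f$ for which it does.

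Rescale so that $\Lambda$ has eigenvalues below one and trace $d\ge1$. The choice $d=1$ is always available. Let $F$ and $g$ be the distribution function and density of $\chi^2_d$, and let $w(q)=2qg(q)$. Define
$$f_\alpha=\frac{\min\{\alpha F,\ (1-\alpha)(1-F)\}}{w},\qquad\phi_\alpha(q,r)=\alpha+(q-d)f_\alpha(q)-2rf_\alpha'(q),\tag{3}$$
using the right derivative at the kink. Write $u=1-F(q)$, $\rho=r/q$, and
$$A=1+\frac{(q-d)(1-u)}{w(q)},\qquad B=1-\frac{(q-d)u}{w(q)}.$$

**Lemma 2.3.** *For $q>0$ and $0\le r\le q$, we have $A,B>0$, $uA+(1-u)B=1$, and*
$$\phi_\alpha(q,r)=\begin{cases}\alpha(1-\rho)A,&\alpha<u,\\ 1-(1-\alpha)(1-\rho)B,&\alpha\ge u.\end{cases}\tag{4}$$
*Hence $0\le\phi_\alpha\le1$, with strict inequalities if $\rho<1$, and $|f_\alpha'(q)|\le1/(2q)$.*

*Proof.* From $w'=(d-q)g$ we get $wA=\int_0^qF>0$ and $wB=\int_q^\infty(1-F)>0$. The linear relation follows from the definitions. For any $f$,
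$$\alpha+(q-d)f-2qf'=\alpha-(wf)'/g.\tag{5}$$
So $\phi_\alpha(q,q)=\mathbf 1\{u\le\alpha\}$, which is (4) at $\rho=1$. At $\rho=0$, (4) is immediate, and both sides are affine in $\rho$. Finally, $2qf_\alpha'=\phi_\alpha(q,0)-\phi_\alpha(q,q)$. ∎

By (4), $\alpha\mapsto\phi_\alpha$ is a distribution function, that is, a fuzzy $p$-value in the sense of Geyer and Meeden (2005). For $\rho<1$, its quantile at $p_L$ is
$$p=\min\Big\{u,\frac{p_L}{(1-\rho)A}\Big\}+\max\Big\{0,\ 1-u-\frac{1-p_L}{(1-\rho)B}\Big\}.\tag{6}$$
Thus $p\le\alpha$ if and only if $p_L\le\phi_\alpha(q,r)$. By Lemma 2.2, at $(q,r)=(Q_1,Q_2)$ the variable $p$ is exactly uniform under the null, whatever the eigenvalues are.

## 3 Test Statistic and Theoretical Properties

### 3.1 Assumptions

The following conditions cover mean independence and specification testing, under null, local and fixed laws $P_n$. Let $\theta_n$ be the pseudo-true parameter, $U=U(X;\theta_n)$, $G=-\partial U(X;\theta_n)/\partial\theta$, and $\widehat U_i=U(X_i;\widehat\theta)$. Let $\xi$ be the influence function of $\widehat\theta$.

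**Assumption 3.1.** *The observations are iid from $P_n$. The law of $(U,G,\xi,h(Z),k_Z)$ under $P_n$ converges weakly to its law under some $P$, and the fourth power of its norm is uniformly integrable.*

**Assumption 3.2.** *$\sqrt n(\widehat\theta-\theta_n)=n^{-1/2}\sum_i\xi_i+o_p(1)$ with $\mathbb E\xi=0$. Also $\widehat U_i=U_i-G_i^\top(\widehat\theta-\theta_n)+\Delta_i$ with $\sum_i\Delta_i^2=o_p(1)$. There are estimates satisfying $\mathbb E_n\|\widehat G-G\|^2+\mathbb E_n\|\widehat\xi-\xi\|^2=o_p(1)$.*

Let $\zeta=Uk_Z-\mathbb E_P[k_ZG^\top]\xi$. The covariance $\Sigma$ of $\zeta$ and the vector $\eta$ are evaluated under $P$.

**Assumption 3.3.** *$\sigma>0$, and $\Sigma$ has rank at least three.*

### 3.2 Test statistic

Let $\widehat\Sigma$ be the sample covariance of $\widehat\zeta_i=\widehat U_ik_{Z_i}-\mathbb E_n[k_Z\widehat G^\top]\widehat\xi_i$, and let $\widehat\eta=\mathbb E_n[(h-\mathbb E_nh)k_Z]$. Obtain $L_n$, $W_n$ and $\widehat\Lambda$ from (1). With $\widehat\kappa=\operatorname{tr}\widehat\Lambda$, set
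$$q_n=\frac{\|W_n\|^2}{\widehat\kappa}+\frac1n,\qquad r_n=\frac{\langle W_n,\widehat\Lambda W_n\rangle}{\widehat\kappa^2},\qquad d_n=\frac{\operatorname{tr}\widehat\Lambda}{\widehat\kappa}.$$
The term $1/n$ keeps $q_n$ away from zero. The default scale gives $d_n=1$, and Remark 3.1 discusses another scale. Let $p_n$ be (6) evaluated at $(L_n,q_n,r_n,d_n)$. The test statistic is
$$T_n=\{\Phi^{-1}(1-p_n/2)\}^2,$$
and $\mathbb H_o$ is rejected when $T_n\ge\chi^2_{1,1-\alpha}$. All inner products are kernel sums, so the cost is $O(n^2)$ for fixed $\dim\theta$.

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold, and put $\mu_n=\sqrt n\,\mathbb E_{P_n}[Uk_Z]$.*

*(i) Under $\mathbb H_o$, $T_n\overset d\to\chi^2_1$.*

*(ii) If $\mu_n\to\mu$, the rejection probability converges to a limit $\mathrm{Pow}(\mu)$. In the rescaled limit problem,*
$$\mathrm{Pow}(\mu)\ge\alpha+\mathbb E[\omega f_\alpha(Q_1)],$$
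*with equality for hidden alternatives. Moreover $\mathrm{Pow}(\mu)>\alpha$ for every $\mu\neq0$, and $\mathrm{Pow}(\mu)\to1$ as $\|\mu\|\to\infty$, uniformly in direction.*

*(iii) Under a fixed alternative, let $\delta=\mathbb E[Uk_Z]\ne0$. The rejection probability tends to one if $\langle\eta,\delta\rangle\ne0$, or if the influence function $\langle\eta,\zeta\rangle+\widetilde h(Z)\langle\widetilde k_Z,\delta\rangle$ of the CM statistic has positive variance.*

Part (ii) replaces the rate $n^{-1/4}$ on the hidden hyperplane by $n^{-1/2}$.

### 3.3 The power envelope

Let $\mathcal S_d$ be the set of spectra with entries below one and sum $d$. The set $\mathcal S_1$ consists of all spectra with $t_1=1$. After rescaling, the case $d=1$ below therefore covers every test of order $(2,1)$.

**Theorem 3.2.** *Let $d\ge1$, and let $\phi$ be a Borel function from $\{0<r<q\}$ to $[0,1]$.*

*(i) $\mathbb E\phi(Q_1,Q_2)=\alpha$ at $\nu=0$ for every spectrum in $\mathcal S_d$ if and only if, for some locally Lipschitz $f$,*
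$$\phi(q,r)=\alpha+(q-d)f(q)-2rf'(q)\quad\text{a.e.}$$

*(ii) In that case $f\le f_\alpha$. Consequently, for every spectrum in $\mathcal S_d$ and every $\nu$,*
$$\mathbb E\phi(Q_1,Q_2)\le\mathbb E\phi_\alpha(Q_1,Q_2)=\alpha+\mathbb E[\omega f_\alpha(Q_1)].$$

*(iii) For a spectrum in $\mathcal S_d$ and $\nu=\sqrt x\,\mathbf e$ with $\|\mathbf e\|=1$,*
$$\lim_{x\to\infty}x\,\{1-\mathbb E\phi_\alpha(Q_1,Q_2)\}=2(1-\alpha)\big(1-\langle\mathbf e,\Lambda\mathbf e\rangle\big)>0.$$

Among similar tests of order $(2,1)$, the test based on $T_n$ is thus most powerful simultaneously for all hidden alternatives, all spectra and all levels.

**Remark 3.1.** Theorem 3.1 holds, with the same proof, for $\widehat\kappa=(\operatorname{tr}\widehat\Lambda^2)^{1/2}$. This version has order $(2,2)$ and $d=t_1/\sqrt{t_2}$. The default test is similar on $\mathcal S_d$, so by Theorem 3.2(ii) the new version is at least as powerful against hidden alternatives at every spectrum.

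**Remark 3.2.** A researcher who trusts the assistant can reject when $p_L\le\alpha_1+(1-\alpha_1)\phi_{\alpha_2}$. In the limit problem this has exact size $\alpha_1+\alpha_2-\alpha_1\alpha_2$. It rejects whenever the JT test does at level $\alpha_1$, and whenever the proposed test does at level $\alpha_2$.

### 3.4 Power comparison with the bootstrap-based ICM test

In the limit problem the bootstrap test rejects when $\|R\|^2$ exceeds a constant. By Gaussian concentration, its type II error is exponentially small in $\|\mu\|^2$. The error in Theorem 3.2(iii) is only of order $1/x$. The next result determines what further quadratic forms and traces can achieve.

Fix a vector $t$ that is attained by some spectrum, and define
$$\mathrm{Err}_\varphi(x)=\sup\big\{\mathbb E[1-\varphi]:\ \text{spectra with traces }t,\ \ \ell=0,\ \ \|\nu\|^2\ge x\big\}.$$

**Theorem 3.3.** *Let $m,M\ge1$. There are constants $0<c\le C<\infty$, depending only on $(m,M,t,\alpha)$, such that:*

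*(i) every similar test of order $(m,M)$ satisfies $\mathrm{Err}_\varphi(x)\ge c\,x^{-(m-1)M}$ for all $x\ge1$;*

*(ii) some non-randomized similar test of order $(m,M)$ satisfies $\mathrm{Err}_\varphi(x)\le C\,x^{-(m-1)M}$ for all $x\ge1$.*

For $m=1$ the exponent is zero. So no exact test based on the CM statistic, the ICM statistic and finitely many null cumulants is uniformly consistent. Adding the variance estimate makes uniform consistency possible, but at every finite order the worst-case error remains polynomial.

Against hidden alternatives the assistant acts as a source of randomization drawn from the data. The last theorem shows that some such source is needed.

**Theorem 3.4.** *For every $m,M\ge1$, no similar test of order $(m,M)$ is both $\{0,1\}$-valued and free of $L$. Hence a real statistic computed from $(Q,t)$ alone has the same null law for all spectra only if that law is a point mass.*

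## 4 An Illustration

Let $Z$ be uniform on $[0,1]$ and $U=n^{-1/2}a(Z)+\varepsilon$, where $\varepsilon$ is an independent standard normal variable. Put $c_j(z)=\sqrt2\cos(\pi jz)$. For any spectrum $\lambda$, take
$$h=c_1,\qquad K(z,z')=c_1(z)c_1(z')+\sum_{k\ge1}\lambda_kc_{k+1}(z)c_{k+1}(z').$$
In the mean independence problem, $\Sigma=\operatorname{diag}(1,\lambda)$ and $\eta$ is the first basis vector. Hence $\Lambda$ has spectrum $\lambda$. A finite sum $a=\sum_k\nu_k\lambda_k^{-1/2}c_{k+1}$ produces the hidden alternative $\nu$. In particular, the configurations used to prove Theorem 3.3(i) occur in an ordinary regression with a bounded continuous kernel.

Against all these alternatives, the limiting JT test rejects with probability $\alpha$ whatever the value of $Q$. Table 1 gives the conditional rejection probability of the optimal test. Its entries are evaluations of (4); no simulations are reported in this paper.

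**Table 1.** $\phi_{0.05}$ for $d=1$. Intermediate values of $\rho$ interpolate linearly.

| $q$ | 1 | 2.25 | 4 | 9 | 16 | 25 |
|---|---|---|---|---|---|---|
| $\rho=0$ | 0.050 | 0.189 | 0.650 | 0.822 | 0.893 | 0.929 |
| $\rho=1$ | 0 | 0 | 1 | 1 | 1 | 1 |

The second row is the rule that compares $Q_1/t_1$ with a $\chi^2_1$ quantile, which is conservative at this level (Székely and Bakirov, 2003). Mixing the two rows with the observed weight $\rho$ removes its size error for every spectrum.

## 5 Conclusion

JT's pairing of a CM statistic with an ICM metric can deliver a $\chi^2_1$ limit and root-$n$ power in every direction, without a regularized inverse. Against hidden alternatives, the statistic $T_n$ cannot be improved within order $(2,1)$. At higher orders, exact size limits the worst-case type II error to the rate $x^{-(m-1)M}$.

Three questions remain open: the finite-sample accuracy of $T_n$, the existence of a uniformly most powerful test at higher orders, and the extension to dependent data.

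---

# Supplementary Material

Section S.1 gives supporting lemmata, of which Lemma S.2 drives all the lower bounds. Section S.2 proves the results in the main text.

## S.1 Supporting Lemmata

Put $v(a)=(a,a^2,\dots,a^m)$. Under the null, $Q=\sum_k\chi^2_{1,k}\,v(\lambda_k)$. Here and below, random summands are independent. Any $m$ distinct positive values of $a$ give a basis $v(a)$ of $\mathbb R^m$. So $Q$ has a density, for every $\nu$, whenever $\Lambda$ has $m$ distinct positive eigenvalues.

Call a function *tame* if it is smooth and it and all its derivatives grow at most polynomially.

**Lemma S.1.** *For every spectrum, the null law of $Q$ has a Schwartz density. Hence $y\mapsto\mathbb E\phi(y+Q)$ is tame if $\phi$ is locally integrable and of polynomial growth at infinity. All its derivatives are bounded if $\phi$ is bounded.*

*Proof.* The characteristic function is $\prod_k(1-2\mathrm i\langle s,v(\lambda_k)\rangle)^{-1/2}$. Each group of $m$ distinct eigenvalues contributes a factor $O(\|s\|^{-1/2})$, and there are infinitely many disjoint groups. The derivatives of its logarithm are bounded because $\sum_k\|v(\lambda_k)\|<\infty$. It is therefore a Schwartz function. ∎

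Let $Q^\epsilon$ be the null vector for the spectrum $(\epsilon2^{-k})_{k\ge1}$. For $\phi$ as in Lemma S.1, $\mathbb E\phi(\cdot+Q^\epsilon)\to\phi$ in the sense of distributions as $\epsilon\to0$.

A *list* is a finite multiset $S$ in $(0,1)$. Define
$$\tau(S)=\Big(\sum_{a\in S}a^j\Big)_{j\le M},\qquad D_S(z)=\prod_{a\in S}(1+az),\qquad V_S=\sum_{a\in S}\chi^2_{2,a}\,v(a).$$
Adding two copies of $S$ to a spectrum adds $V_S$ to $Q$ and $2\tau(S)$ to $t$. By Newton's identities, $\tau(S)=\tau(S')$ if and only if $D_S\equiv D_{S'}$ modulo $z^{M+1}$.

We identify symmetric polynomials in $z_1,\dots,z_m$ with differential operators on $\mathbb R^m$ by sending the elementary symmetric polynomial $e_j(z)$ to $-2\partial_j$. For a univariate polynomial $\pi$, let $[\pi]=\prod_{i=1}^m\pi(z_i)$. Then $[1+az]=1-2\partial_{v(a)}$. Integration by parts against the $\chi^2_2$ density gives, for tame $\psi$,
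$$\mathbb E\,([D_S]\psi)(y+V_S)=\psi(y).\tag{S1}$$

**Lemma S.2.** *Fix a list $S_0$. Call a list $S$ admissible if $\tau(S)=\tau(S_0)$ and $S$ has at least $M$ distinct values. Let $J\subset(0,1)$ be an open interval such that every list of at most $m$ points of $J$ is contained in an admissible list. Let $\psi$ be tame, with $\mathbb E\psi(V_S)=0$ for all admissible $S$. Then:*

*(a) $\mathbb E([\pi]\psi)(V_C)=0$ for every list $C$ in $J$ and every polynomial $\pi$ with $\pi D_{S_0}/D_C=\mathrm{const}+O(z^{M+1})$ at $z=0$;*

*(b) $\partial_m^{M+1}\psi=0$ on the convex cone generated by $v(J)$.*

*Proof.* **Step 1.** Let $\mathcal A$ be the linear space of symmetric polynomials $\Pi$ such that $\mathbb E(\Pi\psi)(V_S)=0$ for every admissible $S$. It contains $1$. We show that it is closed under multiplication by $\sum_iz_i^l$ for each $l>M$.

Take a list $I$ of $l$ distinct points. For small $c\ne0$, the polynomial $D_I+cz^l$ equals $D_{I'}$ for a list $I'$, and $\tau(I')=\tau(I)$. Let $S$ be admissible. The Jacobian of $\tau$ in $M$ distinct entries of $S$ is a scaled Vandermonde matrix. So for small $\epsilon$ there are lists $S_\epsilon\to S$ such that $S_\epsilon\cup\epsilon I$ and $S_\epsilon\cup\epsilon I'$ are both admissible. For $\Pi\in\mathcal A$, (S1) gives
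$$\mathbb E\Big[\big(([D_{\epsilon I'}]-[D_{\epsilon I}])\,\Pi\psi\big)(V_{S_\epsilon}+V_{\epsilon I}+V_{\epsilon I'})\Big]=0.$$
Coefficientwise, $[D_{\epsilon I'}]-[D_{\epsilon I}]=c\epsilon^l\sum_iz_i^l+O(\epsilon^{l+1})$. Dividing by $\epsilon^l$ and letting $\epsilon\to0$ proves the claim.

Now consider a monomial symmetric polynomial whose non-zero exponents $l_1,\dots,l_j$ all exceed $M$. The product of the corresponding power sums is a positive multiple of it, plus polynomials of the same kind with fewer non-zero exponents. By induction on $j$, all such polynomials lie in $\mathcal A$.

**Step 2.** For rational functions $\varrho_i=\pi_i/D_S$ with a common denominator, define
$$\mathcal L(\varrho_1,\dots,\varrho_m)=\mathbb E\Big[\Big(\operatorname{Sym}\prod_i\pi_i(z_i)\Big)\psi\Big](V_S),$$
where $\operatorname{Sym}$ averages over permutations of the variables. By (S1), enlarging the common denominator does not change the value. So $\mathcal L$ is well defined and multilinear.

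Let $\mathcal W$ be the space of such $\varrho$ with $\varrho D_{S_0}=\mathrm{const}+O(z^{M+1})$. We must show that $\mathcal L(\varrho,\dots,\varrho)=0$ for $\varrho=\pi/D_C\in\mathcal W$.

Suppose first that the entries of $C$ are distinct. Removing the poles one at a time gives
$$\varrho=\varrho_0+\sum_{a\in C}c_a\frac{z^{M+1}}{1+az},$$
where $\varrho_0$ is a polynomial. Every summand lies in $\mathcal W$. Expand $\mathcal L(\varrho,\dots,\varrho)$ by multilinearity. Each term involves at most $m$ points of $C$, so its arguments have a common denominator $D_S$ with $S$ admissible. Since $D_S\equiv D_{S_0}$ modulo $z^{M+1}$, the numerators contain none of the powers $z,\dots,z^M$. The term vanishes by Step 1.

If $C$ has repeated entries, take lists $C'\to C$ with distinct entries. Add to $\pi$ the degree-$M$ Taylor polynomial of $\pi(D_{C'}/D_C-1)$. This preserves the hypothesis and tends to zero. Passing to the limit proves (a).

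**Step 3.** Take $\pi=z^{M+1}$, so that $[\pi]=(-2\partial_m)^{M+1}$. Let $C$ contain $N_i\ge1$ copies of each of finitely many $a_i\in J$. By (a), all moments of the function
$$x\mapsto(\partial_m^{M+1}\psi)\Big(\sum_ix_iv(a_i)\Big)e^{-\sum_ix_i/2}$$
on the positive orthant vanish. This function is continuous and decays exponentially, so it is zero. ∎

**Lemma S.3.** *There is a list $S_*$ with at least $m$ distinct values and the following property. For every $y\in[0,m+1]^M$, some list $S$ with at least $M$ distinct values satisfies $\tau(S)=\tau(S_*)-y$.*

*Proof.* Let $I$ consist of $\max(m,M)$ distinct points. By the inverse function theorem, $\tau$ maps the lists near $I$ onto a neighborhood of $\tau(I)$. For large $N$ we can therefore solve $\tau(I')=\tau(I)-y/N$ for all such $y$. Let $S_*$ be $N$ copies of $I$, and let $S$ be $N$ copies of $I'$. ∎

**Lemma S.4.** *Under Assumptions 3.1 and 3.2,*
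$$R_n-\mu_n=n^{-1/2}\sum_i(\zeta_i-\mathbb E\zeta_i)+o_p(1)\overset d\to\mathcal N(0,\Sigma).$$
*Also $\widehat\eta\overset p\to\eta$, and $\widehat\Sigma\overset p\to\Sigma$ in trace norm.*

*Proof.* By Skorokhod's representation and uniform integrability, the vectors in Assumption 3.1 can be coupled with iid draws under $P$ so that the differences tend to zero in $L^4$. The iid law of large numbers and central limit theorem in Hilbert space then carry over to products of two components. This gives $\widehat\eta\to\eta$, $\mathbb E_n[k_ZG^\top]\to\mathbb E_P[k_ZG^\top]$, and the normal limit of the centered sum of the $\zeta_i$.

The expansion of $R_n$ follows from Assumption 3.2, because $\|n^{-1/2}\sum_i\Delta_ik_{Z_i}\|^2\le\sum_i\Delta_i^2\,\mathbb E_n\|k_Z\|^2=o_p(1)$. The same assumption gives $\mathbb E_n\|\widehat\zeta-\zeta\|^2=o_p(1)$. Finally, $\|y\otimes y-y'\otimes y'\|_{\rm tr}\le\|y-y'\|(\|y\|+\|y'\|)$. Together with the coupling and the law of large numbers for trace-class operators, this gives $\widehat\Sigma\to\Sigma$. ∎

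## S.2 Proofs of results in the main text

### S.2.1 Proof of Lemma 2.1

Fix a spectrum $\lambda$ and put $\lambda_0=1$. Let $Z$ be uniform on the points $z_j=-js\mathbf 1$, $0\le j\le N$, and let $U\mid Z=z_j\sim\mathcal N(0,(N+1)\lambda_j)$. With $\bar k=\mathbb Ek_Z$,
$$\Sigma=\sum_{j=0}^N\lambda_j(k_{z_j}-\bar k)^{\otimes2},\qquad\eta=\frac1{N+1}\sum_{j=0}^Nh(z_j)(k_{z_j}-\bar k).$$
As $s\to\infty$, the Gram matrix of the $k_{z_j}$ tends to the identity, $h(z_j)\to\mathbf 1\{j=0\}$, and $\|\bar k\|^2\to1/(N+1)$.

Take a diagonal sequence with $s,N\to\infty$. Up to isometry, $\Sigma\to\operatorname{diag}(1,\lambda)$ in trace norm and $\eta/\|\eta\|$ tends to the first basis vector. So $(L,Q,t)$ converges in law to its version for the spectrum $\lambda$.

Far enough along the sequence, $\Lambda$ has $m$ distinct positive eigenvalues, so $(L,Q)$ has a density. Lemma S.4 and the continuous mapping theorem then give $\mathbb E\varphi=\alpha$ for these designs. A second use of that theorem gives $\mathbb E\varphi=\alpha$ for $\lambda$. ∎

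### S.2.2 Proof of Theorem 3.1

Rescale the limit problem by the limit of $\widehat\kappa$. Since $\Lambda$ has rank at least two, its largest eigenvalue is below one. Hence $\rho$ is bounded by some $\bar\rho<1$, and so is $r_n/q_n$ with probability tending to one.

By (4), $\phi_\alpha(q,r)\ge(1-\rho)\phi_\alpha(q,0)$. The function $\phi_\alpha(q,0)$ is positive and continuous, and it is at least $\alpha$ for $q\ge d$. The integral formulas for $A$ and $B$ give $A\sim2q/(d(d+2))$ as $q\to0$ and $B\sim2/q$ as $q\to\infty$. Thus, uniformly in $\rho\le\bar\rho$ and locally uniformly in $d$,
$$\phi_\alpha\ge c\min(q,1),\qquad\phi_\alpha\to1\ \text{ as }q\to\infty.\tag{S2}$$

**(i) and (ii).** By Lemma S.4, $(L_n,q_n,r_n,d_n)\overset d\to(L,Q_1,Q_2,d)$. The boundary of $\{p_L\le\phi_\alpha\}$ has probability zero, because $Q_1$ has a density and $p_L$ is continuously distributed and independent of $W$. Therefore
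$$\mathrm{Pow}(\mu)=\mathbb P\big(p_L\le\phi_\alpha(Q_1,Q_2)\big).$$
For $0<a<1$ we have $\mathbb P(p_L\le a)\ge a$, with equality exactly when $\ell=0$. Since $0<\phi_\alpha<1$, Lemma 2.2 gives
$$\mathrm{Pow}(\mu)\ge\mathbb E\phi_\alpha=\alpha+\mathbb E[\omega f_\alpha(Q_1)]\ge\alpha.$$
The first inequality is strict exactly when $\ell\ne0$, and the second exactly when $\nu\ne0$. Taking $\mu=0$ and varying $\alpha$ proves (i).

If $\|\mu\|\to\infty$, then along subsequences $\|\nu\|\to\infty$ or $|\ell|\to\infty$. In the first case $\phi_\alpha\to1$ in probability. In the second case $p_L\to0$ in probability, while $\mathbb P(Q_1\le\epsilon)\le C\sqrt\epsilon$ uniformly in $\nu$. In both cases (S2) gives $\mathrm{Pow}(\mu)\to1$.

**(iii)** Here $R_n/\sqrt n\overset p\to\delta$. If $\langle\eta,\delta\rangle\ne0$, then $p_{L_n}\le e^{-cn}$ with probability tending to one, whereas $\phi_\alpha\ge c/n$ by (S2).

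If $\langle\eta,\delta\rangle=0$, then $W_n/\sqrt n\overset p\to\delta$, so $\phi_\alpha\overset p\to1$. Moreover,
$$\langle\widehat\eta,R_n\rangle=\langle\eta,R_n-\mu_n\rangle+\langle\sqrt n(\widehat\eta-\eta),\delta\rangle+o_p(1),$$
which has the stated influence function. So $L_n$ has a non-degenerate normal limit, and the limit of $p_{L_n}$ is a.s. below one. ∎

### S.2.3 Proof of Theorem 3.2

**(i)** If $\phi$ has the stated form, then $0\le\phi\le1$ forces $|f'(q)|\le1/(2q)$, and Lemma 2.2 applies. For the converse, extend $\phi$ by zero outside the cone.

*Step 1: $\phi$ is affine in $r$.* Fix $0<\epsilon<1/2$, and let $\psi_\epsilon=\mathbb E\phi(\cdot+Q^\epsilon)-\alpha$. For $0<a<1-2\epsilon$ and $j\ge0$, define the bounded smooth function
$$H_j(y,a)=\mathbb E\,(\partial_2^2\psi_\epsilon)\big(y+\chi^2_{2j+1}v(a)\big).$$
Suppose that $2\tau(S)=d-\epsilon-a$. Then the spectrum made of $(\epsilon2^{-k})$, one copy of $a$ and two copies of $S$ lies in $\mathcal S_d$. Since $d-\epsilon-a>\epsilon$, Lemma S.2 applies to $y\mapsto\mathbb E\psi_\epsilon(y+\chi_1^2v(a))$ with $m=2$, $M=1$ and $J=(0,\epsilon/4)$. Hence $H_0(y,a)=0$ for all these $a$ and all $y$ in $\mathcal C_\epsilon=\{0<y_2<\epsilon y_1/4\}$.

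Suppose that $H_j$ vanishes on this open set of pairs $(y,a)$. Size-biasing the $\chi^2$ variable and using (S1) give, respectively,
$$0=\partial_aH_j=(2j+1)\,\partial_{v'(a)}H_{j+1},\qquad0=H_j=(1-2\partial_{v(a)})H_{j+1}.$$
Since $2v(a)-av'(a)=(a,0)$, it follows that $H_{j+1}=a\,\partial_1H_{j+1}$. So $H_{j+1}$ is a multiple of $e^{y_1/a}$ on each horizontal half-line in $\mathcal C_\epsilon$. Being bounded, it vanishes.

By induction, all moments of $x\mapsto(\partial_2^2\psi_\epsilon)(y+xv(a))\,x^{-1/2}e^{-x/2}$ on $(0,\infty)$ vanish. So this function is zero. Letting $y\to0$ shows that $\partial_2^2\psi_\epsilon=0$ on $\{0<r<(1-2\epsilon)q\}$. Letting $\epsilon\to0$ shows that $\partial_r^2\phi=0$ as a distribution on $\{0<r<q\}$. Therefore $\phi=\phi_0(q)+r\phi_1(q)$ a.e., with $0\le\phi_0\le1$ and $|\phi_1(q)|\le1/q$.

*Step 2: identifying the coefficients.* Let $f(q)=-\frac12\int_1^q\phi_1$ and $\gamma=\phi_0-\alpha-(q-d)f$. By Lemma 2.2, $\mathbb E\gamma(Q_1)=0$ under the null for every spectrum in $\mathcal S_d$. Extended by zero, $\gamma$ is locally integrable and of polynomial growth.

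Apply Lemma S.2(b) to $\mathbb E\gamma(\cdot+Q_1^\epsilon)$, with $m=M=1$, $2\tau(S_0)=d-\epsilon$ and $J=(0,1/4)$. Letting $\epsilon\to0$ gives $\gamma''=0$ on $(0,\infty)$. As $\gamma(Q_1)$ has mean zero, $\gamma=c(q-d)$ a.e. Replacing $f$ by $f+c$ completes the proof of (i).

**(ii)** Letting $r\uparrow q$ shows that $\bar\phi=\alpha+(q-d)f-2qf'$ lies in $[0,1]$ a.e. By (5), $(wf)'=(\alpha-\bar\phi)g$. Since $f$ grows at most logarithmically, $wf$ vanishes at $0$ and at $\infty$. Hence
$$wf=\int_0^q(\alpha-\bar\phi)g\le\alpha F,\qquad wf=\int_q^\infty(\bar\phi-\alpha)g\le(1-\alpha)(1-F).$$
So $f\le f_\alpha$. By Lemma 2.2 the power is $\alpha+\mathbb E[\omega f(Q_1)]$ with $\omega\ge0$, and the bound follows.

**(iii)** In probability, $Q_1/x\to1$ and $\rho\to\langle\mathbf e,\Lambda\mathbf e\rangle$. Use (4) and $B\sim2/q$. On the event $\|W-\nu\|\le\sqrt x/2$, the variable $x(1-\phi_\alpha)$ is bounded and converges to the stated limit. The complementary event has exponentially small probability. ∎

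### S.2.4 Proof of Theorem 3.3(i)

*Step 1: the spectrum.* Let $S_0=\epsilon S_*$, with $S_*$ from Lemma S.3. Take any spectrum with traces $t$. For small $\epsilon$, perturbing $M$ of its distinct entries gives a spectrum $\lambda^*$ with traces $t-2\tau(S_0)$. Fix such an $\epsilon$. We use the spectrum made of $\lambda^*$ and two copies of $S_0$, which has traces $t$.

Let $Q^*$ be the null vector for $\lambda^*$, and put $\psi(y)=\mathbb E[1-\phi(y+Q^*)]\ge0$. By similarity and Lemma S.3, the function $\psi-(1-\alpha)$ satisfies the hypotheses of Lemma S.2 with $J=(0,\epsilon)$.

*Step 2: a difference equation.* Choose distinct $a_1,\dots,a_m\in S_0$. For $N\in\mathbb N^m$, let $C_N$ contain $N_i$ copies of $a_i$, and put
$$H(N)=\mathbb E\psi(V_{S_0}+V_{C_N})\ge0.$$
Let $\pi_N$ be the degree-$M$ Taylor polynomial of $D_{C_N}$. The constant term of $[\pi_N]$ is one. So Lemma S.2(a) with $C=S_0\cup C_N$ gives
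$$\mathbb E([\pi_N]\psi)(V_{S_0}+V_{C_N})=1-\alpha.$$

The coefficient of $z^j$ in $\pi_N$ is a polynomial in $N$ of degree at most $j$. Since $[\pi_N]$ has degree at most $M$ in each $z_i$, it has total degree at most $M$ in $e_1,\dots,e_m$. Its coefficient on $e^\beta$ has degree at most $\sum_jj\beta_j\le m|\beta|$ in $N$.

By Vandermonde inversion, each $e_j$ is a linear combination of the operators $1-[1+a_iz]$. By (S1), these act on $H$ as the backward differences $\nabla_i$. Thus, whenever $\min_iN_i\ge M$,
$$\sum_{|\beta|\le M}c_\beta(N)\,\nabla^\beta H(N)=1-\alpha,\qquad\deg c_\beta\le m|\beta|.\tag{S3}$$
The polynomials $c_\beta$ do not depend on the test.

*Step 3: summation by parts.* Fix a non-zero smooth function $\Upsilon\ge0$ with compact support in $(1,2)^m$. Multiply (S3) by $\Upsilon(N/x)$ and sum over $N$. The right side is at least $cx^m$ for large $x$.

On the left, move the differences onto $\Upsilon(N/x)c_\beta(N)$. Each difference gains a factor $1/x$, so the resulting weights are $O(x^{(m-1)|\beta|})$. For large $x$ they are supported in $[x,2x]^m$. Since $H\ge0$,
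$$\sum_{N\in[x,2x]^m}H(N)\ge c\,x^{m-(m-1)M}.\tag{S4}$$

*Step 4: the alternatives.* For each $i$, choose a two-dimensional eigenspace belonging to one pair of eigenvalues $a_i$. Let $\nu$ have squared length $2a_i\theta_i$ in the $i$th of these spaces, and no other component. A non-central $\chi^2_2$ variable with parameter $2\theta_i$ is distributed as $\chi^2_{2+2N_i}$, where $N_i$ is Poisson with mean $\theta_i$. So the type II error at $\nu$ equals
$$\sum_NH(N)\prod_i\frac{e^{-\theta_i}\theta_i^{N_i}}{N_i!}.$$
Integrate this over $\theta\in[x/2,4x]^m$. For large $x$ and $N_i\in[x,2x]$, each one-dimensional integral is at least $1/2$. By (S4), some $\theta$ in the box has type II error at least $cx^{-(m-1)M}$. At that point $\|\nu\|^2\ge x\sum_ia_i$. Rescaling $x$ and using the monotonicity of $\mathrm{Err}_\varphi$ gives the bound for all $x\ge1$. ∎

### S.2.5 Proof of Theorem 3.3(ii)

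For $m=1$, take $\phi=\alpha$. Now let $m\ge2$ and $\iota=(m-1)M$.

*Step 1: a higher-order identity.* Let $D(z)=\prod_k(1+\lambda_kz)$ and $\vartheta(z)=\sum_{j=1}^Mt_j(-z)^{j-1}$. For every spectrum with traces $t$, we have $D'/D-\vartheta=O(z^M)$ at zero.

Put $\mathcal E(z,y)=\exp\{-\frac12\sum_je_j(z)y_j\}$. By symmetry in $z$, there is a polynomial $\mathsf P$, depending only on $t$, such that
$$\prod_{i=1}^m\big(-2\partial_{z_i}-\vartheta(z_i)\big)\,\mathcal E(z,y)=\mathsf P(y,e(z))\,\mathcal E(z,y).$$
Let $\mathcal T=\mathsf P(y,-2\partial_y)$, with the derivatives acting first. For $c\ge1$, write $Y=y_1+c$. We claim that under the null,
$$\mathbb E\big[\mathcal T\big(Y^{-l}y_2^{\beta_2}\cdots y_m^{\beta_m}\big)(Q)\big]=0\qquad\text{if }l\ge1\text{ and }\beta_m<M.\tag{S5}$$

To prove this, let $\Theta(s)=\mathbb E[\mathsf P(Q,s)e^{-\langle s,Q\rangle/2}]$. Since $Q$ has an exponential moment, $\Theta$ is holomorphic near each point $(s_1,0,\dots,0)$ with $s_1\ge0$. For $z\in[0,\infty)^m$ we have $\mathbb E\,\mathcal E(z,Q)=\prod_iD(z_i)^{-1/2}$. Therefore
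$$\Theta(e(z))=\prod_i\big\{(D'/D-\vartheta)D^{-1/2}\big\}(z_i),$$
and this extends to complex $z$ near $(s_1,0,\dots,0)$.

By continuity of polynomial roots, every $s$ near $(s_1,0,\dots,0)$ equals $e(z)$ for such a $z$. As $s_m=\prod_iz_i$, it follows that $\Theta(s)=O(|s_m|^M)$ there. So every derivative of $\Theta$ of order less than $M$ in $s_m$ vanishes at $(s_1,0,\dots,0)$. This is (S5) with $e^{-s_1y_1/2}$ in place of $Y^{-l}$. Integrating against $s_1^{l-1}e^{-cs_1/2}\,ds_1$ proves (S5).

*Step 2: the structure of $\mathcal T$.* Give $y_j$ weight $j$ and $z_i$ weight $-1$. Each factor $-2\partial_{z_i}-\vartheta(z_i)$ raises the weight of the prefactor by at most one, and its degree in $y$ by at most one. So every monomial $y^\gamma s^{\gamma'}$ of $\mathsf P$ has $|\gamma|\le m$ and $\sum_jj(\gamma_j-\gamma'_j)\le m$. The only one with $|\gamma|-|\gamma'|=m$ is $y_1^m$, and its coefficient is one.

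Treat $c$ as a variable. For a monomial $c^iY^{-l}y_2^{\beta_2}\cdots y_m^{\beta_m}$, define its *decay* and its *weight* by
$$\mathsf d=l-|\beta|,\qquad\mathsf w=i+\sum_jj\beta_j-l.$$
Let $\mathcal Kf=f-\mathcal T(Y^{-m}f)$. Write $\mathcal K=\mathcal K_0+\mathcal K_1$, where $\mathcal K_0$ is multiplication by $1-(1-c/Y)^m$. Substituting $y_1=Y-c$ in $\mathsf P$ shows that, monomial by monomial:

- neither operator increases $\mathsf w$;
- each raises $\mathsf d$ by at least one;
- $\mathcal K_0$ preserves $\mathsf d-i$, while $\mathcal K_1$ raises it by at least one.

*Step 3: a decaying function with mean one.* Let $f$ be the sum of the monomials of $\sum_{j<\iota}\mathcal K^j1$ that have $\mathsf d<\iota$. Let $f^\circ$ be the sum of the remaining ones. Define
$$\Psi=1-\mathcal T(Y^{-m}f)=\mathcal K^\iota1+(1-\mathcal K)f^\circ.$$
Every monomial of $\Psi$ has $\mathsf d\ge\iota$. Every monomial of $f$ has $\mathsf w\le0$. Hence it has $l\ge0$ and $(m-1)\beta_m\le\mathsf w+\mathsf d<\iota$, so that $\beta_m<M$. By (S5), $\mathbb E\Psi(Q)=1$ under the null for every spectrum with traces $t$.

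*Step 4: the test.* Put $a=c/Y\in(0,1]$. The monomials of $\Psi$ with $\mathsf d=i$ come from $\mathcal K_0$ alone, and their sum is
$$\Psi_0=1-(1-a)^m\sum_{j<\iota}\binom{m+j-1}{j}a^j.$$
This is the probability of at least $\iota$ failures before the $m$th success, when the failure probability is $a$. Hence $a^\iota\le\Psi_0\le\min(1,Ca^\iota)$.

For every $\nu$, the vector $Q$ lies in the cone $\{0\le y_j\le t_1^{j-1}y_1\}$. On this cone, each other monomial of $\Psi$ is at most $Cc^{i-\mathsf d}a^{\mathsf d}\le Ca^\iota/c$ in absolute value, with $C$ independent of $c$. We can therefore fix $c$ so large that $0\le(1-\alpha)\Psi\le1$ on the cone.

Let $\phi=1-(1-\alpha)\Psi$ there. The test $\mathbf 1\{p_L\le\phi(Q)\}$ is similar, and $1-\phi\le C(1+Q_1)^{-\iota}$. By Jensen's inequality, $\mathbb E\exp\{\|W-\nu\|^2/(4t_1)\}\le\sqrt2$. For $\|\nu\|^2\ge x$ this gives $\mathbb P(Q_1<x/4)\le\sqrt2\,e^{-x/(16t_1)}$. Hence $\mathrm{Err}_\varphi(x)\le Cx^{-\iota}$. ∎

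### S.2.6 Proof of Theorem 3.4

Take $t=2\tau(S_*)$. Suppose that a $\{0,1\}$-valued $\phi$ has null mean $\alpha$ for all spectra in $(0,1)$ with traces $t$. Let $\mathcal C$ be the interior of the convex cone generated by $v((0,1))$. For each of these spectra, $Q$ has a density and lies in $\mathcal C$ a.s.

For $0<\epsilon<1$, Lemma S.3 provides a list $S_0$ such that $(\epsilon2^{-k})$ and two copies of $S_0$ together have traces $t$. It also shows that Lemma S.2 applies to $\mathbb E\phi(\cdot+Q^\epsilon)-\alpha$ with $J=(0,1)$. Letting $\epsilon\to0$ in part (b) gives $\partial_m^{M+1}\phi=0$ as a distribution on $\mathcal C$.

So on almost every section of $\mathcal C$ parallel to the last axis, $\phi$ agrees a.e. with a polynomial. A $\{0,1\}$-valued polynomial on an interval is constant. Hence $\phi$ agrees a.e. on $\mathcal C$ with a $\{0,1\}$-valued function of $(y_1,\dots,y_{m-1})$, which has null mean $\alpha$ for the same spectra.

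The same $S_*$ works for every smaller $m$. Repeating the argument shows that $\phi$ is a.e. constant on $\mathcal C$, which contradicts $0<\alpha<1$. The last assertion of the theorem follows by applying this to the indicators of the sublevel sets of the statistic. ∎
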